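\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\su}{\mathsf{u}}

\begin{document}

\title[Generalized thermalization for the Ablowitz--Ladik lattice]{Generalized thermalization for the Ablowitz--Ladik lattice with non-collinear i.i.d.\ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

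\begin{abstract}
We prove that the infinite defocusing Ablowitz--Ladik lattice with i.i.d.\ initial data converges in law, as $t\to\infty$, to the generalized Gibbs ensemble determined by the density of states and the Lyapunov exponent of the initial CMV matrix. The single-site distribution must have compact support in the open unit disk and must not be carried by a straight line. It may be singular, for instance supported on three points.
\end{abstract}
\maketitle

\section{Introduction}

This paper determines the long-time limit of the defocusing Ablowitz--Ladik lattice
\begin{equation}\label{AL}
\dot\alpha_n=i(1-|\alpha_n|^2)(\alpha_{n+1}+\alpha_{n-1}),\qquad n\in\ZZ,
\end{equation}
for i.i.d.\ initial data whose distribution is compactly supported in the open unit disk and is not carried by a line. The limit is a generalized Gibbs ensemble (GGE, see Definition \ref{def:GGE} and Theorem \ref{thm:main}).

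The lattice \eqref{AL} is an integrable discretization of the nonlinear Schr\"odinger equation. Its Lax operator is the CMV matrix with Verblunsky coefficients $\alpha_n$ \cite{Nen}, \cite{KN2}. The statistical mechanics of integrable systems rests on the prediction that a homogeneous initial state forgets everything except the densities of the conserved quantities, and approaches the GGE with these densities. The GGEs of \eqref{AL} were studied by Spohn \cite{Spohn} and by Grava and Mazzuca \cite{GM}.

For non-interacting particles, approach to equilibrium is classical; see \cite{Kal}. For integrable lattices, the closest results concern the Toda lattice. Aggarwal \cite{Agg} treated the localized eigenvectors of the Lax matrix as quasiparticles and found their velocities in thermal equilibrium. Aggarwal and Nicoletti obtained equilibrium fluctuations \cite{AN1} and a hydrodynamic limit \cite{AN2}. Those works describe trajectories and conserved fields on large scales. We identify the limiting law of \emph{all} local observables, without averaging in time, and we know of no published result of this kind for \eqref{AL}.

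Our starting point is the theorem of Zhu \cite{Zhu} that random CMV matrices are localized, away from at most three exceptional points, for singular distributions as well. It follows the scheme of \cite{JZ} and \cite{GZ} for the Anderson model, where the singular case goes back to \cite{CKM}. The singular case is our main concern too. A finitely supported distribution has infinite entropy relative to Liouville measure, and no small perturbation of the data stays in its support. We use exchangeability in place of smoothness. Exchanging pairs of entries inside many nearly identical words shifts one chosen quasiparticle by a prescribed amount, while its surroundings at time $t$ barely change. This gives our key statement, Theorem \ref{thm:key}. The other new ingredient is a characterization of the GGE by a version of Mecke's identity for Poisson processes (Theorem \ref{thm:char}).

The use of conditional intensities to recognize Poisson limits is borrowed from the theory of free particle systems \cite{Kal}. The Coulomb gas of Section \ref{sec:key} is the tau-function expansion used by Lax and Levermore \cite{LL}, and the deletion of an eigenvalue is a form of double commutation \cite{GT}.

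The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:model} describes the model and states the main results.
\item Section \ref{sec:key} states Theorem \ref{thm:key} and derives Theorem \ref{thm:main} from it.
\item Section \ref{sec:zero} contains the localization estimates and the analysis of velocities.
\item Section \ref{sec:proof} proves Theorem \ref{thm:key}.
\item Appendix \ref{app:del} treats the deletion of an eigenvalue, and Appendix \ref{app:char} proves Theorem \ref{thm:char}.
\end{itemize}

\section{Model and main results}\label{sec:model}

\subsection{OPUC and CMV matrices}
See \cite{Simon} for the standard facts recalled here. For $\alpha\in\DD$ and $z=e^{i\theta}\in\TT=\partial\DD$, put $\rho=(1-|\alpha|^2)^{1/2}$ and
\[
S_z(\alpha)=\frac1\rho\begin{pmatrix}z&-\bar\alpha\\-\alpha z&1\end{pmatrix},\qquad T_{x,y}(z)=S_z(\alpha_{y-1})\cdots S_z(\alpha_x).
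\]
A \emph{solution at $z$} is a sequence $\vec\psi=(\psi,\psi^*)$ with $\vec\psi(n+1)=S_z(\alpha_n)\vec\psi(n)$. The orthonormal polynomials $(\varphi_n,\varphi_n^*)$ of a finite positive measure $\eta$ on $\TT$ form a solution. This defines the Verblunsky coefficients $\alpha_n(\eta)$, which do not change when $\eta$ is multiplied by a constant.

We write $\ME$ for the extended CMV matrix of $\alpha\in\DD^\ZZ$ and $\MC$ for a finite unitary CMV matrix. In both cases $\sigma_n$ is the spectral measure of $\delta_n$. Its $p$-th moment is a continuous, shift-covariant function of the coefficients within distance $O(|p|)$ of $n$. Eigenvalues $z$ are simple. They correspond to solutions with $\sum_n|\psi_z(n)|^2=1$, subject to the boundary conditions in the finite case. We have $|\psi_z^*(n)|^2=|\psi_z(n)|^2=\sigma_n(\{z\})>0$ and the Christoffel--Darboux formula
\begin{equation}\label{CD}
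(1-z\bar\zeta)\sum_{n<m}\psi_z(n)\overline{\psi_\zeta(n)}=\psi_z^*(m)\overline{\psi_\zeta^*(m)}-\psi_z(m)\overline{\psi_\zeta(m)}.
\end{equation}
The right side has modulus $|\vec\psi_z(m)\wedge\vec\psi_\zeta(m)|$. Put
\begin{equation}\label{del}
p_z(m)=\sum_{n<m}|\psi_z(n)|^2,\qquad
\alpha^z_n=\alpha_n-\frac{\rho_n\psi_z^*(n)\overline{\psi_z(n+1)}}{1-p_z(n+1)}.
\end{equation}
The passage from $\alpha$ to $\alpha^z$ deletes the eigenvalue $z$ (Lemma \ref{lem:del}).

\subsection{Random initial data}
Throughout, $\mu$ is a probability measure such that
\begin{equation}\label{hyp}
\operatorname{supp}\mu\text{ is a compact subset of }\DD\text{ and is not contained in a straight line.}
\end{equation}
Equation \eqref{AL} has a unique global solution in $\DD^\ZZ$ for all data in $\DD^\ZZ$. Let $\alpha_n(0)=\omega_n$ be i.i.d.\ with law $\mu$, and let $\PP_t$ be the law of $\alpha(t)$.

Let $k=\EE\sigma_0$ be the density of states and $\gamma(z)$ the Lyapunov exponent at time zero, and put $\gamma_0=-\EE\log\rho_0$. With $U\sigma(z)=\int\log|z-\zeta|\,d\sigma(\zeta)$, the Thouless formula reads
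\begin{equation}\label{Thouless}
\gamma=\gamma_0+Uk.
\end{equation}
It holds at every $z$, for any ergodic law with $\gamma_0<\infty$ \cite[Sec.~10.5]{Simon}. We check in Section \ref{sec:zero} that $\gamma$ is continuous and positive on $\TT$. We also check that $k$ is \emph{H\"older}, meaning that $k(A)\le C|A|^\kappa$ for some $\kappa>0$ and all arcs $A$.

\subsection{Generalized Gibbs ensembles}
Let $\fn\ne0$ be a finite H\"older measure on $\TT$. The \emph{gamma process} is $\eta_\fn=\sum_iw_i\delta_{z_i}$, where $\{(z_i,w_i)\}$ is a Poisson process with intensity $\fn(dz)\,e^{-w}dw/w$.

\begin{definition}[GGE]\label{def:GGE}
A shift-invariant law $\QQ_\fn$ on $\DD^\ZZ$ is the \emph{GGE with occupation measure $\fn$} if, for every $d$ and every continuous $F$ on $\overline\DD{}^{d+1}$, almost surely
\[
\lim_{R\to\infty}\frac1R\sum_{n<R}F\big(\alpha_n(\eta_\fn),\dots,\alpha_{n+d}(\eta_\fn)\big)=\int F(\alpha_0,\dots,\alpha_d)\,d\QQ_\fn.
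\]
\end{definition}

\begin{remark}
This remark explains the name and is not used in the proofs. The usual GGE has the formal density $e^{-\operatorname{tr}V(\ME)}\prod_n\rho_n^{2P-2}$. Let $P$ decrease linearly to $0$ along $N$ sites, as in \cite{Spohn}. Then the spectral measure has Dirichlet$(P/N)$ weights, independent of its atoms \cite{KN1}. The empirical law of the atoms tends to $\fn/P$, where $\log\frac{d\fn}{d\theta}=2U\fn-V+\mathrm{const}$ \cite{HL}. So the spectral measure tends to $\eta_\fn/\eta_\fn(\TT)$; see \cite{NTT} for the Jacobi case. Definition \ref{def:GGE} also makes sense for singular $\fn$, when there is no potential $V$.
\end{remark}

\subsection{Main results}

\begin{thm}[Generalized thermalization]\label{thm:main}
Assume \eqref{hyp} and let $\fn=k/(2\gamma)$. Then $\QQ_\fn$ exists, and $\PP_t\to\QQ_\fn$ weakly as $t\to\infty$. The limit is ergodic under the shift and invariant under $\alpha\mapsto e^{i\phi}\alpha$. It has the same $k$ and $\gamma_0$ as the initial law, and $\ME$ has pure point spectrum $\QQ_\fn$-almost surely.
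\end{thm}

\begin{thm}[Characterization of the GGE]\label{thm:char}
Let $\fn\neq0$ be a finite H\"older measure. Let $\QQ$ be a shift-invariant law on $\DD^\ZZ$ under which $\ME$ has pure point spectrum almost surely. Suppose that for all measurable $G\ge0$,
\begin{equation}\label{Mecke}
\int\sum_{z}G\Big(\alpha^z,z,\log\frac{p_z(0)}{1-p_z(0)}\Big)\,d\QQ=\iiint G(\alpha,z,u)\,du\,d\fn(z)\,d\QQ,
\end{equation}
where the sum runs over the eigenvalues and $u$ runs over $\RR$. Then $\QQ=\QQ_\fn$, and $\QQ$ is ergodic and invariant under $\alpha\mapsto e^{i\phi}\alpha$.
\end{thm}

\begin{remark}
Condition \eqref{hyp} makes the exceptional set of \cite{Zhu} empty. Distributions carried by a line, which include all two-point distributions, are not covered. We obtain no rate of convergence.
\end{remark}

Except in Appendix \ref{app:char}, $\fn=k/(2\gamma)$. The positive constants $c,C$ may change from line to line, and $\kappa\in(0,1)$ may be decreased finitely many times.

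\section{Theorem \ref{thm:key} implies generalized thermalization}\label{sec:key}

\subsection{Finite systems and the Coulomb gas}
Let $\eta=\sum_{i=1}^Nw_i\delta_{z_i}$. We write $\psi_i,p_i$ for $\psi_{z_i},p_{z_i}$, so that $\psi_i(n)=\sqrt{w_i}\,\varphi_n(z_i)$. Let $\bS_m$ be the random set of $m$ indices with
\[
P(\bS_m=S)=\frac1{Z_m}\prod_{i\in S}w_i\prod_{i<l\text{ in }S}|z_i-z_l|^2.
\]
It is determinantal with kernel $\sum_{n<m}\psi_i(n)\overline{\psi_l(n)}$. Heine's formulas give
\begin{equation}\label{Heine}
\bar\alpha_n=-E\prod_{i\in\bS_{n+1}}(-z_i),\qquad \frac{Z_{m+1}}{Z_m}=\eta(\TT)\prod_{n<m}\rho_n^2.
\end{equation}
Let $K_m(z;\eta)=\sum_{n<m}|\varphi_n(z)|^2=\max_{\deg Q<m}|Q(z)|^2/\|Q\|^2_{L^2(\eta)}$. Then
\begin{equation}\label{odds}
P(i\in\bS_m)=p_i(m)=w_iK_m(z_i;\eta),\qquad \frac{p_i(m)}{1-p_i(m)}=w_iK_m(z_i;\eta-w_i\delta_{z_i}).
\end{equation}

Along the family $e^{sg}\eta$, the derivative of the monic polynomial $\Phi_{n+1}$ is minus the projection of $g\Phi_{n+1}$ onto the polynomials of degree at most $n$. Evaluating at $0$ gives
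\begin{equation}\label{var}
\frac{d}{ds}\bar\alpha_n=\rho_n\langle\varphi_n^*,g\varphi_{n+1}\rangle,\qquad\text{so}\qquad|\alpha_n(e^g\eta)-\alpha_n(\eta)|\le\|g\|_\infty.
\end{equation}
Take $g=f:=2\sin\theta$. Since $\langle\varphi_n^*,z\varphi_{n+1}\rangle=\rho_n\bar\alpha_{n+1}$ and $\langle\varphi_n^*,\bar z\varphi_{n+1}\rangle=-\rho_n\bar\alpha_{n-1}$, the coefficients of $\eta_t=e^{tf}\eta$ solve \eqref{AL}, with $\alpha_{-1}=-1$ and $\alpha_{N-1}$ fixed (cf.\ \cite{KN2}).

From now on $\eta$ is the probability measure with coefficients $\omega_0,\dots,\omega_{N-2},1$. A superscript $t$ refers to $\eta_t$, and
\[
u_i(m)=\log\frac{p_i^t(m)}{1-p_i^t(m)}.
\]
We let $t\to\infty$ with $N=\lceil(100+10\|v\|_\infty)t\rceil$, where $v$ is the bounded function of Lemma \ref{lem:v}. Put
\[
M=[N/3,2N/3]\cap\ZZ,\qquad\lambda=\lceil\log^2N\rceil,\qquad\ell=\lambda^3.
\]
Two solutions of \eqref{AL} that agree initially on $[n-d,n+d]$ differ at $n$ by at most $2(6t)^d/d!$, by Picard iteration. Hence the finite and infinite systems agree up to $o(1)$ near $M$.

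\subsection{Key statement}
Choose $m\in M$ uniformly, and then choose $j$ with probability $|\psi_j^t(m)|^2$. Let $\Gamma_t$ be the law of $(\alpha,z,\vec\psi,p)=(\alpha(t),z_j,\vec\psi_j^{\,t},p_j^t)$, with all sequences shifted so that $m$ becomes the origin. On this space $\alpha^z$ is given by \eqref{del}, and $u=\log\frac{p(0)}{1-p(0)}$.

\begin{thm}\label{thm:key}
Assume \eqref{hyp} and let $0<\epsilon<1$. There are positive measures $\Gamma_t^\epsilon$ with $\|\Gamma_t^\epsilon-\Gamma_t\|_{\rm TV}\to0$ and the following property. If $F\ge0$ is a continuous function of $z$ and of finitely many coefficients in $\overline\DD$, then
\[
\int\frac{F(\alpha^z,z)\,1_I(u)}{|\psi(0)|^2}\,d\Gamma_t^\epsilon\le(|I|+2\epsilon)\iint F\,d\fn\,d\PP_t+o(1),
\]
uniformly over intervals $I\subset[-\lambda,\lambda]$ of length at most $1$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}
The space $\overline\DD{}^\ZZ$ is compact. So it suffices to show that every limit point $\QQ$ of $\PP_t$ satisfies the hypotheses of Theorem \ref{thm:char} and has the stated $k$ and $\gamma_0$.

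\emph{Step 1: conservation laws.} The eigenvalues of a finite system do not move. Letting its size tend to infinity at fixed $t$ shows that $\PP_t$ has density of states $k$. Also
\begin{equation}\label{cons}
\tfrac{d}{dt}\log\rho_n=\operatorname{Im}(\bar\alpha_n\alpha_{n+1})-\operatorname{Im}(\bar\alpha_{n-1}\alpha_n).
\end{equation}
Hence $\QQ$ has density of states $k$, and $-\int\log\rho_0\,d\QQ\le\gamma_0$ by Fatou's lemma. In particular $\QQ(\DD^\ZZ)=1$. Let $k_e,\gamma_e$ be the density of states and Lyapunov exponent of an ergodic component $e$ of $\QQ$. By \eqref{Thouless}, the mean of $\gamma_e(z)$ is at most $\gamma(z)$.

\emph{Step 2: the limit of $\Gamma_t$.} Pass to a subsequence along which $\Gamma_t\to\Gamma$. The law of $(\alpha,z)$ under $\Gamma$ is $\QQ(d\alpha)\sigma_0(dz)$. Theorem \ref{thm:key} with $F=1$ gives
\[
\Gamma_t^\epsilon\big(u\in I,\ |\psi(0)|^2\le\delta\big)\le C\delta.
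\]
Moreover $|\psi(0)|^2\le\min(e^{-u},4\rho_{-1}^{-2}e^u)$, the variable $1/\rho_{-1}$ is tight, and $\Gamma_t(|\psi(0)|\le1/N)\le1/N$. Summing over unit intervals shows that, $\Gamma$-almost surely, $u$ is finite and $\psi(0)\ne0$. Then $\psi(n)\neq0$ and $0<p(n)<1$ for all $n$, so $\alpha^z$ is continuous at almost every point. Let $\Lambda=|\psi(0)|^{-2}\Gamma$. Letting $t\to\infty$ and then $\epsilon\to0$ in Theorem \ref{thm:key}, we find that
\begin{equation}\label{dom}
\text{the image of }\Lambda\text{ under }(\alpha^z,z,u)\text{ is at most }\QQ\otimes\fn\otimes du.
\end{equation}

\emph{Step 3: no mass is lost.} If there is a nonzero solution $\vec\chi$ at $z$ that is square summable at $-\infty$, it is unique up to a factor, and we put
\[
q(\alpha,z)=\sum_{n\le0}|\chi(n)|^2\Big/\sum_{n<0}|\chi(n)|^2.
\]
Otherwise put $q=1$. By the theorems of Birkhoff and Oseledets, the mean of $\log q(\cdot,z)$ in the component $e$ is $2\gamma_e(z)$.

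Let $K_n=p(n)/(1-p(n))$. By Lemma \ref{lem:del} and continuity, $K_{n+1}-K_n=|\chi(n)|^2$ for a solution $\vec\chi$ for $\alpha^z$ at $z$. Thus $K_1\le q(\alpha^z,z)e^u$, with equality only if $K_{-\infty}=0$. By \eqref{dom} and Step 1,
\begin{align*}
1=\int\big(p(1)-p(0)\big)\,d\Lambda&\le\iiint\Big(\frac{qe^u}{1+qe^u}-\frac{e^u}{1+e^u}\Big)du\,d\fn\,d\QQ\\
&=\iint\log q\,d\fn\,d\QQ\le\int2\gamma\,d\fn=1.
\end{align*}
So equality holds throughout. Hence $K_{-\infty}=0$, and the image in \eqref{dom} equals $1_{q>1}\,\QQ\otimes\fn\otimes du$. On $\{q>1\}$ we have $K_n\to\infty$ by Poincar\'e recurrence. Therefore $p(-\infty)=0$ and $p(+\infty)=1$, so $\psi$ is a normalized eigenfunction. It follows that $\sigma_0$ is purely atomic, and so is every $\sigma_n$ by stationarity. It also follows that $\Lambda$ is $\QQ$ times counting measure on the eigenvalues.

\emph{Step 4: $q>1$ almost everywhere.} Since $\alpha_n^z-\alpha_n\to0$ as $n\to-\infty$, the sequences $\alpha$ and $\alpha^z$ lie in the same ergodic component. Repeating the last display with a test function of $(e,z)$ gives $k_e=2\gamma_e\fn$. By \eqref{Thouless}, $\gamma_e-2U(\gamma_e\fn)$ is constant, and $\gamma-2U(\gamma\fn)=\gamma_0$. The operator $g\mapsto g-2U(g\fn)$ is injective on bounded functions (see the proof of Lemma \ref{lem:v}). So $\gamma_e$ is a multiple of $\gamma$, and $k_e(\TT)=1$ gives $\gamma_e=\gamma>0$. Thus $q>1$ almost everywhere, which proves \eqref{Mecke}. Finally, \eqref{Thouless} gives $-\int\log\rho_0\,d\QQ=\gamma_0$. \qed

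\section{Localization estimates and effective velocities}\label{sec:zero}

\subsection{Positivity of the Lyapunov exponent and large deviations}
The matrix $S_z(\alpha)$ acts on $\overline\DD$ by $b\mapsto(zb-\bar\alpha)/(1-\alpha zb)$. It maps $b$ to $b'$ exactly when $\alpha zbb'-\bar\alpha=b'-zb$, and this confines $\alpha$ to a line. It can interchange two boundary points only when its trace vanishes, that is, when $z=-1$. In that case it fixes no boundary point. So by \eqref{hyp}, for every $z$ the group generated has no fixed point in $\overline\DD$ and no invariant pair in $\TT$. It is therefore non-compact and strongly irreducible.

By Furstenberg's theory \cite{BL}, $\gamma$ is continuous, $\nu:=\min_\TT\gamma>0$, and the stationary law of directions is unique and non-atomic. The uniform large deviation theorem (\cite{Tsay}, \cite[Lemma 4.1]{Zhu}) states that for each $\epsilon>0$,
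\begin{equation}\label{LDT}
\PP\big(|\log\|T_{0,n}(z)e\|-n\gamma(z)|\ge\epsilon n\big)\le Ce^{-cn},
\end{equation}
uniformly in $z\in\TT$ and in unit vectors $e$. The same holds for norms, inverses and transposes.

\subsection{Localization in finite volume}
The arguments here follow \cite{JZ} and \cite{Zhu}; for the spacing estimate compare \cite{Bou}. The \emph{center} $x_i$ is the first point where $|\psi_i|$ is maximal. The \emph{matrix of an interval}, or of a word, is the finite CMV matrix with the given coefficients followed by $1$.

\begin{lemma}\label{lem:res}
For $0\le x<N$ and $1\le n<N/2$ there is a union $R_{x,n}$ of at most $Cn$ closed arcs, depending only on $\omega_{x-n},\dots,\omega_{x+n-1}$, such that:
\begin{enumerate}
\item $\PP(z\in R_{x,n})\le Ce^{-cn}$ for each $z$.
\item If $|\psi_i(y)|\le e^{\nu n/2}|\psi_i(x)|$ for those $y=x\pm n$ that lie in $[0,N-1]$, then $R_{x,n}$ contains the $e^{-C_0n}$-neighborhood of $z_i$.
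\item $\PP(R_{x,n}\cap R_{y,n}\neq\emptyset)\le Ce^{-cn}$ if $|x-y|\ge2n$.
\end{enumerate}
Here $C_0$ is a large constant. The same holds on the whole line.
\end{lemma}

\begin{proof}
Let $T_-=T_{x-n,x}$ and $T_+=T_{x,x+n}$. Expanding the identity along $\vec\psi_i(x)$ and its orthogonal complement, we see that the hypothesis of (2) implies
\[
\|T_+T_-\|^2\le Ce^{\nu n}(\|T_+\|^2+\|T_-\|^2)
\]
at $z_i$. If $x<n$, it implies instead $|\varphi_{x+n}|^2\le e^{\nu n}|\varphi_x|^2$, and similarly at the right end. With Hilbert--Schmidt norms, these are inequalities between trigonometric polynomials of degree $O(n)$. Let $R_{x,n}$ be the $e^{-C_0n}$-neighborhood of the solution set. On $R_{x,n}$ the inequality holds up to a factor $2$, so \eqref{LDT} gives (1). In (3) the two sets are independent. If they meet, one of them contains the point $1$ or an endpoint of the other. Now apply (1).
\end{proof}

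We have $z_i\in R_{x_i,n}$ for every $n$. Taking $n=\lfloor|x-y|/2\rfloor$ in (3) shows that, outside probability $Ce^{-cr}$,
\begin{equation}\label{loc}
|\psi_i(y)|\le e^{-c|y-x|}|\psi_i(x)|\quad\text{whenever }x_i=x\text{ and }|y-x|\ge r.
\end{equation}
Hence $\EE\sum_{x_i=x}|\psi_i(y)|^2\le Ce^{-c|x-y|}$. The Cauchy--Schwarz inequality, used as in \cite{JK}, gives the first of the bounds
\begin{equation}\label{EDL}
\EE\sum_i|\psi_i(x)\psi_i(y)|\le Ce^{-c|x-y|},\qquad\PP\big(\min_i|z_i-z|\le\delta\big)\le CN\delta^\kappa\quad(\delta\ge e^{-N}).
\end{equation}
The second follows from (1) and (2). Both hold for every $N$. Decoupling is a perturbation of bounded rank, so $k(A)\le CN|A|^\kappa+C/N$ for arcs with $|A|\ge e^{-N}$. Optimizing in $N$ shows that $k$ is H\"older.

We also need that $\sigma_x$ depends locally on the coefficients. Let $\|\cdot\|_*$ be the norm on measures dual to $\|g\|_\infty+\operatorname{Lip}g$. Suppose the coefficients of two CMV matrices differ by at most $\epsilon$ on $[x-2n,x+2n]$. Then
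\begin{equation}\label{local}
\sum_{|y-x|\ge n}\sum_i|\psi_i(x)\psi_i(y)|\le\epsilon\quad\Longrightarrow\quad\|\sigma_x-\sigma'_x\|_*\le C\epsilon^{1/3}.
\end{equation}
Indeed, the $p$-th moments differ by $O(|p|\epsilon)$ by Duhamel's formula.

\subsection{The regular set}
Let $\Sigma_x=\sum_{n<x}\sigma_n=\sum_ip_i(x)\delta_{z_i}$. Let $\Omega$ be the set of $\omega$ such that:
\begin{itemize}
\item[(a)] $|\psi_i(y)|\le e^{-c|y-x_i|}$ whenever $|y-x_i|\ge\lambda$;
\item[(b)] $|z_i-z_l|\ge e^{-\lambda}$ for $i\ne l$;
\item[(c)] for all $x<y$ and all arcs $A$, the quantities $|(\Sigma_y-\Sigma_x)(A)-(y-x)k(A)|$ and (if $y<N$) $|\sum_{x\le n<y}(\log\rho_n+\gamma_0)|$ are at most $\lambda(y-x)^{1-\kappa}$.
\end{itemize}
On $\Omega$, an interval of length $h\ge\lambda$ contains $O(h)$ centers.

\begin{lemma}
$\PP(\Omega^c)\le e^{-c\lambda}$ for large $N$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\lambda/C_1\rfloor$ with $C_1$ large. Assume \eqref{loc} with $r=n$ for all $x$, and assume that the intersections in Lemma \ref{lem:res}(3) are empty. This gives (a). Suppose $|z_i-z_l|<e^{-\lambda}$. Then $|x_i-x_l|<2n$. By \eqref{CD}, $\vec\psi_l(x_i)$ is within $C\sqrt Ne^{-\lambda}$ of a multiple of $\vec\psi_i(x_i)$. This persists on $[x_i-3n,x_i+3n]$ with error $Ne^{Cn-\lambda}$, contradicting orthogonality. So (b) holds.

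For (c), the $p$-th moment of $\Sigma_y-\Sigma_x$ is a sum of bounded $O(p)$-dependent variables. By Hoeffding's inequality it is within $Cp+C\sqrt{p\lambda(y-x)}$ of the moment of $(y-x)k$. Use this for $p\le(y-x)^{1/4}$, approximate $1_A$ from above and below by trigonometric polynomials, and recall that $k$ is H\"older. Hoeffding's inequality also handles $\log\rho_n$.
\end{proof}

Write $\log_\lambda=\max(\log,-\lambda)$ and define
\[
H(z,x)=2\int\log_\lambda|z-\zeta|\,d\Sigma_x(\zeta)-2\sum_{n<x}\log\rho_n.
\]
By (c), integration by parts and \eqref{Thouless}, on $\Omega$ we have
\begin{equation}\label{Hinc}
H(z,y)-H(z,x)=2\gamma(z)(y-x)+O\big(\lambda^2|y-x|^{1-\kappa}\big).
\end{equation}

Suppose $\omega,\omega'\in\Omega$ agree within distance $\ell$ of $x_i$. Then the $i$-th eigenvector is an approximate eigenvector for $\omega'$. By (b), there is a unique \emph{partner} $i'$ whose eigenvalue and eigenvector differ from those of $i$ by at most $e^{-c\ell}$, up to a phase. Its center is within $\lambda$ of $x_i$.

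\begin{lemma}\label{lem:weights}
On $\Omega$, $\log w_i=-H(z_i,x_i)+O(\lambda^2)$. If $\omega,\omega'\in\Omega$ agree within distance $3\ell$ of $x_i$, then
\[
\log w_i+H(z_i,x_i;\omega)=\log w'_{i'}+H(z_i,x_i;\omega')+o(1).
\]
\end{lemma}

\begin{proof}
If $|A|=m$ and $i\notin A$, then \eqref{Heine} gives
\begin{equation}\label{ratio}
w_i\prod_{l\in A}|z_i-z_l|^2\prod_{n<m}\rho_n^{-2}=\frac{P(\bS_{m+1}=A\cup\{i\})}{P(\bS_m=A)}.
\end{equation}
With probability at least $1/2$, $\bS_m$ contains every $l$ with $x_l<m-\lambda$ and no $l$ with $x_l\ge m+\lambda$. The most likely such set $A_m$ has probability at least $e^{-C\lambda}$. Taking $m=(x_i-\lambda)_+$ and $A=A_m$ gives the upper bound on $w_i$. Taking $m+1=\min(N,x_i+\lambda+1)$ and $A\cup\{i\}=A_{m+1}$ gives the lower bound.

It follows that for the first choice both probabilities in \eqref{ratio} exceed $e^{-C\lambda^2}$. Up to $e^{-c\ell}$, each is the probability of a prescribed pattern on $\{l:|x_l-x_i|\le\ell\}$. This is the modulus of the determinant of a contraction built from these eigenvectors. Let $A'$ consist of the partners of the elements of $A$ in this window, together with all eigenvalues for $\omega'$ to the left of the window. Then the right side of \eqref{ratio} changes by a factor $1+o(1)$ on passing to $\omega'$ and $A'$. The logarithm of the left side differs from $\log w_i+H(z_i,x_i)$ by
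\[
2\sum_l\big(1_A(l)-p_l(x_i)\big)\log_\lambda|z_i-z_l|+2\sum_{m\le n<x_i}\log\rho_n,
\]
and this also changes by $o(1)$.
\end{proof}

\subsection{The effective velocity}
Equation \eqref{El} below is the collision rate equation of soliton gases \cite{El}, \cite{Spohn}. We need to control its solution when $k$ is singular.

\begin{lemma}\label{lem:v}
There are a H\"older function $v$ on $\TT$ and a constant $c_0$ with
\begin{equation}\label{El}
2\gamma v-2U(vk)=c_0-f,\qquad\int v\,dk=0.
\end{equation}
The function $v$ is strictly increasing on one arc and strictly decreasing on the complementary arc. For every $a\in\RR$ and $\delta>0$, the set $\{|v-a|\le\delta\}$ consists of at most two arcs, each of length at most $C\delta^\kappa$.
\end{lemma}

\begin{proof}
Since $\fn$ is H\"older, $g\mapsto U(g\fn)$ maps bounded functions to H\"older functions. Also $-\int gU(g\fn)\,d\fn=\sum_{p\ge1}|\widehat{g\fn}(p)|^2/p\ge0$. Hence $g\mapsto g-2U(g\fn)$ is injective, and it is invertible on $C(\TT)$ by the Fredholm alternative. This gives $g=2\gamma v$. Changing $c_0$ adds a constant to $v$, so we can arrange $\int v\,dk=0$. The function $v$ is not $k$-a.e.\ constant, because $f$ is not.

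Fix $a$. For a suitable constant $c'$, the function
\[
G(z)=2\int\log\frac{|z-\zeta|}{|z|^{1/2}}\,(v(\zeta)-a)\,dk(\zeta)-\operatorname{Im}(z-z^{-1})+c'
\]
equals $2\gamma(v-a)$ on $\TT$. It is continuous for $z\ne0$ and invariant under $z\mapsto1/\bar z$. It is subharmonic where it is positive and superharmonic where it is negative. By the maximum principle, every component of $\{\pm G>0\}\cap\overline\DD$ accumulates at $0$. As $|z|\to0$, $|z|G\to-\sin\theta$ in $C^1(d\theta)$. Hence each of these two sets is connected. Two disjoint connected open subsets of $\overline\DD$ cannot alternate on $\TT$. So $v-a$ changes sign at most twice for every $a$, and $v$ is monotone on both arcs between a minimum and a maximum.

Let $\delta$ be small and let $A$ be a component of $\{|v-a|\le\delta\}$. Put $\sigma=(v-a)1_{|v-a|>\delta}\,k$. Then $G_1=2U\sigma-f+c'$ is $O(\delta)$ on $A$. Choose $e^{i\beta}$ in the other component, or at an endpoint of $A$ if there is no other. In the coordinate $x=\cot((\theta-\beta)/2)$, the measure $\sigma$ has opposite constant signs on the two sides of $A$. On $A$,
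\[
\frac{d^4}{dx^4}\Big((1+x^2)^2\frac{dG_1}{dx}\Big)=48\int\frac{(1+y^2)^2}{(x-y)^5}\,d\sigma(y),
\]
since $f$ and the change of coordinate contribute only a cubic polynomial inside the bracket. There is no cancellation in the integral. The measure $|\sigma|$ is H\"older with mass at least $c$, so it gives mass at least $c/2$ to $\{|y|\le C\}$. On the middle third of $A$ we have $|x|\le C/|A|$, so the integral has modulus at least $c|A|^5$ there. Pairing with a bump function and integrating by parts gives $|A|^C\le C\delta$. This proves the bound on the length, and hence strict monotonicity.
\end{proof}

The next lemma is a non-equilibrium counterpart of the law of large numbers in \cite{Agg}. Put $X_i=x_i+tv(z_i)$.

\begin{lemma}\label{lem:LLN}
There is $b\in(0,\frac1{10})$ such that, on $\Omega$ and for $m\in[N/4,3N/4]$,
\[
\pm(m-X_i)\ge N^{1-b}\quad\Longrightarrow\quad\pm u_i(m)\ge\sqrt N.
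\]
\end{lemma}

\begin{proof}
Cut $\TT$ into $N^{\kappa/2}$ equal arcs and apply (c) on each. For some $b>0$, the counting measure of $\{z_i:X_i<m\}$ agrees with $(m-tv)k$ on all arcs up to $O(N^{1-3b})$. So the same holds for the set $S$ of the $m$ indices with the smallest $X_i$. This set is cut out by a threshold $m+O(N^{1-3b})$. Let $e_i=w_ie^{tf(z_i)}\prod_{l\in S\setminus\{i\}}|z_i-z_l|^2$. By Lemma \ref{lem:weights}, \eqref{Hinc}, (b) and \eqref{El},
\[
\log e_i=\mathrm{const}-2\gamma(z_i)(X_i-m)+O(N^{1-2b}).
\]
Now use the variational formula for $K_m$. Lagrange interpolation on $S$ gives, for $l\notin S$,
\[
p^t_l(m)\le\sum_{i\in S}\frac{e_l}{e_i|z_i-z_l|^2}.
\]
For $i\in S$, the test polynomial $\prod_{l\in S\setminus\{i\}}(z-z_l)$ bounds $1-p_i^t(m)$ by the sum of the same terms over $l\notin S$. The claim follows.
\end{proof}

\subsection{Neighbors separate}
Since $v$ is two-to-one, two eigenvalues might travel together. We show that this does not happen.

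\begin{lemma}\label{lem:mirror}
Almost surely, $v$ is injective on the eigenvalues of the time-zero matrix $\ME$.
\end{lemma}

\begin{proof}
By \cite[Theorem 1]{Zhu}, the eigenfunctions decay exponentially. Suppose the lemma fails on an event $\mathcal A$ of positive probability. On $\mathcal A$, select measurably two eigenvalues $z\neq\zeta$ with $v(z)=v(\zeta)$, together with their eigenfunctions. Take $z$ on the increasing arc and $\zeta$ on the decreasing arc.

We claim that for almost every such pair, the pairs $(S_z(\alpha),S_\zeta(\alpha))$, $\alpha\in\operatorname{supp}\mu$, generate a Zariski dense subgroup of $PSL_2(\RR)^2$. Otherwise, by Goursat's lemma, every word has traces of equal modulus at $z$ and $\zeta$. One-letter words force $\zeta=\bar z$. A word $\alpha,\alpha',\alpha''$ has trace proportional to $\cos\frac{3\theta}2+\operatorname{Re}(\sigma e^{i\theta/2})$, where $\sigma=\bar\alpha'\alpha+\bar\alpha''\alpha'+\bar\alpha\alpha''$. For non-collinear letters $\operatorname{Im}\sigma\ne0$. This leaves finitely many $z$, and almost surely none of them is an eigenvalue. This proves the claim. For Zariski dense products, the pair $(\log\|T_{0,n}(z)\|,\log\|T_{0,n}(\zeta)\|)$ obeys a central limit theorem with non-degenerate covariance \cite[Ch.~13]{BQ}.

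Let $\omega^{il}$, $i,l\in\{0,1\}$, share the entries in $[-n,n)$ and have the $i$-th of two independent left tails and the $l$-th of two independent right tails. Let $\hat\omega$ share only the entries in $[-n_0,n_0]$, where $n_0=\lfloor n^{1/3}\rfloor$. Condition on $\hat\omega\in\mathcal A$. The following statements hold with probability tending to $1$ as $n\to\infty$.

By measurability, all five sequences lie in $\mathcal A$, and their selected eigenfunctions are $o(1)$-close. By exponential decay, $|z^{il}-\hat z|\le e^{-cn_0}$. Let $d=\lfloor n^{1/4}\rfloor$ and let $\psi=\psi^{il}$ be the eigenfunction of $z^{il}$. By independence, $\hat z\notin R_{y,d}$ for $2n_0\le y\le n^2$. So if $|\psi(y+d)|\ge|\psi(y)|$ for some $y\in[2n_0,n]$, then $|\psi|$ grows exponentially up to $n^2$. This is impossible, since $|\psi(y)|\ge e^{-Cn}$. Hence $\vec\psi(y)$ is within angle $e^{-cd}$ of the most contracted direction of $T_{y,y+d}(\hat z)$. By \eqref{LDT}, the same is true of the solution at $\hat z$ that decays at $+\infty$. Comparing the two solutions step by step gives
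\[
\log|\psi^{il}(n)|=-\log\|T_{2n_0,n}(\hat z)\|+o(\sqrt n).
\]
It also shows that the directions of $\vec\psi^{\,i0}(n)$ and $\vec\psi^{\,i1}(n)$ are close to independent samples of a non-atomic law. Formula \eqref{CD} applies to these two eigenfunctions, as it involves only coefficients to the left of $n$. With its mirror image, it gives
\begin{align*}
\log|z^{i0}-z^{i1}|&=-2\log\|T_{2n_0,n}(\hat z)\|+o(\sqrt n),\\
\log|z^{0l}-z^{1l}|&=-2\log\|T_{-n,-2n_0}(\hat z)\|+o(\sqrt n).
\end{align*}
The same holds for $\zeta$.

By the central limit theorem, with probability bounded below, the first of these gaps is far larger than the second for $z$ and far smaller for $\zeta$. Then the two smallest of the four numbers $v(z^{il})$ share the index $l$, while the two smallest of the numbers $v(\zeta^{il})$ share the index $i$. But these are the same four numbers.
\end{proof}

\begin{lemma}\label{lem:sep}
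Let $L=N^{o(1)}$ and $x\in[N/10,9N/10]$, and choose $j$ with probability $|\psi_j(x)|^2$. With probability $1-o(1)$, uniformly in $x$, every $i\ne j$ with $|x_i-x|\le L$ satisfies $|v(z_i)-v(z_j)|\ge N^{-b/2}$.
\end{lemma}

\begin{proof}
By \eqref{loc}, $x_j-x$ is tight. So it suffices to show that $\sum_{|y-x|\le2L}q(x,y)\to0$, where $q(x,y)$ is the probability of an offending pair with $x_j=x$ and $x_i=y$.

Let $n=\min(\lambda,\lfloor|x-y|/4\rfloor)$. Outside probability $Ce^{-cn}$, $z_j$ is within $Ce^{-cn}$ of the spectrum of the matrix of $[x-2n,x+2n]$. By Lemma \ref{lem:v}, $z_i$ is then within $C(e^{-cn}+N^{-c})$ of one of $O(n)$ points determined by that interval. Lemma \ref{lem:res}, applied at $y$ with a suitable radius at most $n$, gives $q(x,y)\le C(n+1)(e^{-cn}+N^{-c})$.

It remains to show that $q(x,y)\to0$ for fixed $y-x$. Realize all the finite systems on one two-sided sequence, with $x$ at the origin. If $q\not\to0$, then with positive probability, for infinitely many $N$, there is an offending pair satisfying \eqref{loc} with a fixed $r$. A limit of such pairs gives two orthonormal eigenfunctions of $\ME$ with equal velocities. This contradicts Lemma \ref{lem:mirror}.
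\end{proof}

\section{Proof of Theorem \ref{thm:key}}\label{sec:proof}

The proof works on two scales. Changing a few initial coefficients changes each $u_i(m)$ by at most a power of $\log N$. Together with independence, this bounds the density of the points $(z_i,u_i(m))$ by $\fn\otimes du$ on a polylogarithmic scale $D$. To reach scale $1$, we replace $n$ copies of a word $\xi$ by a word $\xi'$ on the left of $x_j$, and do the opposite on the right. This shifts $u_j$ by $ns$, with $s$ small. The other eigenfunctions that are near $m$ at time $t$ started far from $x_j$. For them, the two sets of replacements cancel.

Fix $D=\lceil\lambda^{10/\kappa}\rceil$.

\subsection{Changing a few coefficients}
Let $\sK_m(z)=\log K_m(z;\cdot)$, evaluated for $\eta_t$ with the atoms at distance less than $e^{-\lambda}/2$ from $z$ removed. On $\Omega$ at most one atom is removed. Put
\[
\su(z,x,m)=tf(z)-H(z,x)+\sK_m(z),\qquad\Xi_m(h)=\sup_z\big(\sK_{m+h}(z)-\sK_{m-h}(z)\big).
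\]
Three facts hold on $\Omega$. First, by \eqref{odds} and Lemma \ref{lem:weights},
\begin{equation}\label{usu}
u_i(m)=\su(z_i,x_i,m)+O(\lambda^2).
\end{equation}
Second, by \eqref{Hinc}, for intervals $J$ of length at least $cD$,
\begin{equation}\label{count}
\#\{x:\su(z,x,m)\in J\}\le(1+o(1))\frac{|J|}{2\gamma(z)}.
\end{equation}
Third, $\sK_{m+1}-\sK_m\le C-2\log(\rho_{m-1}(t)\rho_m(t))$ by the Szeg\H o recursion and Lemma \ref{lem:del}. So \eqref{cons} gives
\begin{equation}\label{Xi}
\sum_{m\in M}\Xi_m(h)\le ChN,\qquad1\le h\le\sqrt N.
\end{equation}

\begin{lemma}\label{lem:robust}
Suppose $\omega,\omega'\in\Omega$ differ only on $n$ intervals of length at most $10\ell$, and $n\lambda^4\le h\le\sqrt N$. If $|z-z'|\le e^{-\lambda^2}$, $|x-x'|\le\ell$ and $m\in[N/4,3N/4]$, then
\[
\su(z',x',m;\omega')\le\su(z,x,m+h;\omega)+Ch.
\]
The same holds for $\sK$.
\end{lemma}

\begin{proof}
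By \eqref{local}, the two values of $H$ differ by $O(n\ell\lambda)=O(h)$. Keep only the atoms of $\eta_t$ that have partners and lie at distance at least $e^{-\lambda}$ from $z$. This discards $O(n\ell)$ atoms. By Lemma \ref{lem:weights}, the weights of partners agree up to $e^{O(h)}$. Their positions agree up to $e^{-c\ell}$, and $K_m(z)=\frac{Z_{m-1}}{Z_m}E\prod_{i\in\bS_{m-1}}|z-z_i|^2$ is insensitive to such displacements. So $K_m$ agrees up to $e^{O(h)}$ for the two reduced measures.

Discarding atoms increases $K_m$. Conversely, multiplying a test polynomial by a linear factor that vanishes at $z_l$ gives
\[
K_m(z;\eta-w_l\delta_{z_l})\le4|z-z_l|^{-2}K_{m+1}(z;\eta).
\]
Apply the first remark to $\omega'$ and the second, $O(n\ell)$ times, to $\omega$.
\end{proof}

\subsection{An upper bound on scale $D$}

\begin{lemma}\label{lem:locallaw}
For every continuous $g\ge0$ with compact support in $\TT\times\RR$,
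\[
\frac1{|M|}\sum_{m\in M}\EE\,1_\Omega\Big(\frac1D\sum_ig\big(z_i,u_i(m)/D\big)-\iint g\,du\,d\fn\Big)_+\longrightarrow0.
\]
\end{lemma}

\begin{proof}
It suffices to treat the indicator of a closed rectangle $A\times J$. Let $Y$ be the number of $i$ with $z_i\in A$ and $u_i(m)\in DJ$. Write $Y=\sum_yY_y$, where $Y_y\le1$ is the $\sigma_y$-measure of these eigenvalues. By Lemma \ref{lem:LLN}, only $y\in[N/10,9N/10]$ matter.

Fix $n$, and take $y_1,\dots,y_n$ at mutual distances greater than $3\ell$. Obtain $\tilde\omega$ by resampling the intervals $[y_a-\ell,y_a+\ell]$. Let $\hat\sigma_a$ be the spectral measure at $y_a$ of a whole-line matrix that agrees with $\omega$ on the $a$-th interval and is fresh elsewhere. Then $\tilde\omega,\hat\sigma_1,\dots,\hat\sigma_n$ are independent, and $\EE\hat\sigma_a=k$. Suppose $\omega,\tilde\omega\in\Omega$ and put $h=\lambda^5$. By \eqref{local}, $\|\hat\sigma_a-\sigma_{y_a}\|_*\le e^{-c\ell}$. Together with \eqref{usu} and Lemma \ref{lem:robust}, this gives
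\begin{equation}\label{decouple}
Y_{y_a}\le\hat\sigma_a\big\{z\in A^+:\operatorname{dist}(\su(z,y_a,m;\tilde\omega),DJ)\le Ch+\Xi_m(h;\tilde\omega)\big\}+e^{-c\lambda},
\end{equation}
where $A^+$ is the $e^{-\lambda^2}$-neighborhood of $A$.

Let $\mathcal G=\{\Xi_m(2h;\omega)\le\lambda^7\}$. On $\mathcal G$, Lemma \ref{lem:robust} gives $\Xi_m(h;\tilde\omega)\le2\lambda^7=o(D)$. Multiply the inequalities \eqref{decouple} and take expectations. The law of $\tilde\omega$ does not depend on the $y_a$, so we may sum over them using \eqref{count}. Tuples with two close points contribute $O(\ell D^{n-1})$, by induction on $n$. Therefore
\[
\limsup\EE\,1_{\Omega\cap\mathcal G}(Y/D)^n\le\big(|J|\,\fn(A)\big)^n\qquad\text{for every }n.
\]
This proves the claim on $\mathcal G$. Off $\mathcal G$ we have $\Xi_m(3h;\tilde\omega)\ge\lambda^7/2$. Then \eqref{decouple} with $n=1$, \eqref{count} and \eqref{Xi} show that the average of $\EE\,1_{\Omega\setminus\mathcal G}Y$ over $m$ is $o(D)$.
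\end{proof}

\subsection{Planting words}
Let $r=\lceil(\log\log N)^2\rceil$ and $\delta=e^{-r^{2/3}}$. Then $e^{-cr}$ is smaller than every power of $\delta$, and $\delta$ is smaller than every power of $1/\lambda$. Let $\xi=(\xi_0,\dots,\xi_{3r})$ be an i.i.d.\ word, and obtain $\xi'$ by exchanging $\xi_r$ and $\xi_{2r}$. With $\MC_\xi$ the matrix of $\xi$, put
\[
s(z)=2\log\left|\frac{\det(z-\MC_\xi)}{\det(z-\MC_{\xi'})}\right|.
\]

\begin{lemma}\label{lem:s}
If $r\to\infty$ and $z\to z_0$, the law of $s(z)$ converges to a law $\pi_{z_0}$. This law has no atoms outside $0$, and it charges $(0,\epsilon)$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Conjugate the transfer matrices to matrices $A(\alpha)\in SL_2(\RR)$. Up to a factor that cancels in $s$, the determinant has the form $\langle e_4,A(\xi_{2r})BA(\xi_r)e_1\rangle$. Here $e_1$, $B$ and $e_4$ come from the three remaining parts of the word. By \eqref{LDT}, directions are forgotten exponentially fast, uniformly in $z$. So $B/\|B\|$ is asymptotic to a rank one matrix $e_3e_2^{T}$, and $e_1,\dots,e_4$ tend to independent stationary directions.

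Given $\xi_r\ne\xi_{2r}$, the limit of $s$ is therefore the difference of two independent copies of
\[
2\log\big|\langle e_2,A(\xi_r)e_1\rangle/\langle e_2,A(\xi_{2r})e_1\rangle\big|.
\]
For all but two directions $e_2$, the ratio is a non-constant M\"obius function of $e_1$. So this variable is non-atomic. If $\xi_r=\xi_{2r}$, then $s=0$.
\end{proof}

By compactness there is a continuous $\chi\ge0$, supported in $(0,\epsilon)$, such that $\int\chi\,d\pi_z>0$ for all $z$. The weight $\vartheta(z)=\chi(s(z))/\int\chi\,d\pi_z$ is bounded. Its mean over $\xi$ tends to $1$, uniformly in $z$.

Divide $\DD$ by a grid of mesh $e^{-r}$. This divides the words into $e^{O(r^2)}$ cells. So, with probability $1-o(1)$, the cell of $\xi$ has probability at least $e^{-r^3}$. The cell of $\xi'$ has the same probability.

Given $x\in[N/10,9N/10]$, mark $\lceil e^{2r^3}\rceil$ consecutive \emph{slots} of length $10\ell$ on each side of $[x-10\ell,x+10\ell]$. The \emph{zone} is the interval containing all slots, enlarged by $10\ell$ at both ends. Its length is $N^{o(1)}$.

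Start from an i.i.d.\ sequence, and choose $2D$ distinct slots on each side, uniformly and in random order. In the middle of each chosen slot, plant an independent i.i.d.\ word, conditioned to lie in the cell of $\xi$ on the left and in the cell of $\xi'$ on the right. Call the result $\omega^0$. Choose $n$ uniformly in $[D,2D)\cap\ZZ$. Obtain $\omega$ from $\omega^0$ by exchanging entries $r$ and $2r$ in the first $n$ planted words on each side.

Planting one word multiplies the i.i.d.\ law by the number of slots showing its cell, divided by the mean of that number. This changes the law by at most $e^{-r^3/2}$ in total variation. Hence, given $n$ and a typical $\xi$, each of $\omega^0$ and $\omega$ is within $o(1)$ of the i.i.d.\ law.

In the rest of the section, unmarked quantities refer to $\omega$, and a superscript $0$ refers to $\omega^0$. Define a measure $\mathbf P$ by
\[
\int G\,d\mathbf P=\frac1{|M|}\sum_x\sum_{m\in M}\EE\sum_j|\psi_j(x)|^2|\psi_j^t(m)|^2\,G.
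\]
Put $h=5D\lambda^4$ and $W=D\lambda^6$. Call $i$ \emph{active} if $|u_i(m)|\le W$. Let $\MZ$ be the union of the spectra of $\MC_\xi$, of $\MC_{\xi'}$, and of the matrices of the chosen slots, both before and after an exchange. It has at most $\lambda^C$ points. The \emph{good event} is defined by the following conditions.
\begin{itemize}
\item[(G1)] $\omega,\omega^0\in\Omega$ and $|x_j-x|\le\lambda$. The density of $\omega^0$ given $\xi$, relative to the i.i.d.\ law, is at most $1+o(1)$. Also $\Xi_m(\lambda)\le\lambda^2$, $\Xi_m(2h)\le\lambda h$, and $j$ is active.
\item[(G2)] In each matrix defining $\MZ$, the sum in \eqref{local} with radius $\lfloor r/4\rfloor$ is at most $e^{-cr}$ at every site.
\item[(G3)] No $i\ne j$ centered in the zone is active.
\item[(G4)] $\MZ$ is at distance at least $\delta$ from $\{v=v(z_j)\}$.
\item[(G5)] $\MZ$ is at distance at least $\delta$ from $z_i$, for every active $i\neq j$.
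\end{itemize}

\begin{lemma}\label{lem:good}
The complement of the good event has $\mathbf P$-measure $o(1)$.
\end{lemma}

\begin{proof}
(G1) follows from the total variation bound and \eqref{Xi}. Here $j$ is active because $|\psi_j^t(m)|\ge1/N$ outside measure $o(1)$. Each matrix defining $\MZ$, taken alone, has i.i.d.\ coefficients, so \eqref{EDL} gives (G2). (G3) follows from Lemmas \ref{lem:LLN} and \ref{lem:sep}. For (G4), $z_j$ is within $e^{-c\ell}$ of the spectrum of the matrix of $[x-\ell,x+\ell]$, which is independent of $\MZ$. By Lemma \ref{lem:v} and \eqref{EDL}, (G4) fails with measure at most $\lambda^C\delta^\kappa+o(1)$.

For (G5), assume (G1) and (G3), and bound $|\psi_j^t(m)|^2$ by $1$. Count the offending $i$ with the weights $|\psi_i(y)|^2$, summed over $y$. Only $y$ at distance more than $3\ell$ from $x$ and from the slots matter. Obtain $\tilde\omega$ by resampling the chosen slots and the intervals of radius $\ell$ around $x$ and $y$. Then $\tilde\omega$ is i.i.d.\ and independent of $\MZ$, and the law of $\MZ$ does not depend on $x$ or $y$. Let $\MZ^+$ be the $2\delta$-neighborhood of $\MZ$. Arguing as for \eqref{decouple}, the measure in question is at most $o(1)$ plus
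\[
\frac1{|M|}\sum_{m,x,y}\EE\,1_\Omega(\tilde\omega)\;k\{z:|\su(z,x,m;\tilde\omega)|\le2W\}\;k\{z\in\MZ^+:|\su(z,y,m;\tilde\omega)|\le2W\}.
\]
By \eqref{count}, this is at most $CW^2\lambda^C\delta^\kappa=o(1)$.
\end{proof}

\subsection{The effect of the exchanges}

\begin{lemma}\label{lem:effect}
Fix $d$. Suppose the good event holds, $|u_j(m)|\le\lambda$ and $\vartheta(z_j)>0$. Give partners the same index. Then
\[
u_j(m)=u_j^0(m)+n\,s(z_j)+o(1),\qquad\max_{|y-m|\le d}\big|\alpha(t)^{z_j}_y-\alpha^0_y(t)\big|=o(1).
\]
\end{lemma}

\begin{proof}
Call an eigenvalue for $\omega$ \emph{near} if its center is within $3\ell$ of an exchanged entry. All the others have partners. Call the remaining eigenvalues for $\omega^0$ near as well. All near eigenvalues lie within $e^{-c\ell}$ of $\MZ$.

\emph{Spectra.} Consider one exchange on the left, and apply \eqref{local} using (G2). At a site $y$ within $r/2$ of an exchanged entry, $\sigma_y^0$ and $\sigma_y$ are within $e^{-cr}$ of the corresponding measures of $\MC_\xi$ and $\MC_{\xi'}$. At the other sites near the word, $\sigma_y^0$ and $\sigma_y$ are within $e^{-cr}$ of each other, and so are the measures of $\MC_\xi$ and $\MC_{\xi'}$. At distance more than $\ell$ from all exchanges, the error is $e^{-c\ell}$. Exchanges on the right have the opposite effect. Let $\Sigma_\xi$ be the eigenvalue counting measure of $\MC_\xi$. Summing over sites gives
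\begin{equation}\label{spectra}
\|\Sigma_{x_j}-\Sigma^0_{x_j}-n(\Sigma_{\xi'}-\Sigma_\xi)\|_*\le e^{-cr},\qquad\|\Sigma_y-\Sigma_y^0\|_*\le e^{-cr}
\end{equation}
for $y$ outside the zone. Take $y=N$. An optimal transport between counting measures can be taken to be a bijection. So the near eigenvalues of the two systems can be matched with total displacement at most $e^{-cr}$.

\emph{Weights.} Let $i$ be active. In \eqref{spectra} the partners cancel up to $e^{-c\ell}$. By (G4) and (G5), on the remaining atoms $\log_\lambda|z_i-\cdot|$ agrees with a function of Lipschitz norm $O(1/\delta)$. The exchanges preserve $\sum\log\rho$. So Lemma \ref{lem:weights} and (G3) give
\begin{equation}\label{wts}
\log\frac{w_j}{w_j^0}=n\,s(z_j)+o(1),\qquad\log\frac{w_i}{w_i^0}=o(1)\quad\text{for active }i\ne j.
\end{equation}

\emph{Freezing.} Consider the sets $\bS_{m'}$ at time $t$ for $|m'-m|\le d+1$. By Lemma \ref{lem:LLN}, $|X_j-m|\le N^{1-b}$. By (G4) and Lemma \ref{lem:v}, a near eigenvalue $z_l$ of either system has $|v(z_l)-v(z_j)|\ge N^{-o(1)}$. So, outside probability $e^{-\sqrt N}$, it belongs to $\bS_{m'}$ exactly when $v(z_l)<v(z_j)$. The matching preserves this condition. For an eigenvalue $i$ that is not near, Lemma \ref{lem:robust} and (G1) show that $u_i(m')$ and $u_i^0(m')$ are within $W/10$ of $u_i(m)$.

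Thus, outside probability $Ne^{-W/2}$, the non-active part of $\bS_{m'}$ is a fixed set $\mathcal L$ for $\omega$, and the matched set for $\omega^0$. Condition on this. The coefficients near $m$ change by $o(1)$, by \eqref{Heine}. Since $|u_j(m')|$ and $|u_j^0(m')|$ are at most $W/4$, the same is true of $u_j$, and of the coefficients of the measure with $j$ deleted.

The conditioned gas is the Coulomb gas on the active eigenvalues, with weights
\[
w_i\,e^{tf(z_i)}\prod_{l\in\mathcal L}|z_i-z_l|^2.
\]
By the matching, (G4) and (G5), the last two factors agree in the two systems up to a factor $1+o(1)$. So does $\prod_{l\in\mathcal L}z_l$. By \eqref{wts} and \eqref{odds}, $u_j(m')=u_j^0(m')+ns(z_j)+o(1)$. By \eqref{wts}, \eqref{Heine} and \eqref{var}, the coefficients near $m$ of the two measures with $j$ deleted agree up to $o(1)$. Finally, $u_j^0(m')\le2\lambda^2-cD$. So deleting $j$ changes $\alpha^0(t)$ near $m$ by $o(1)$.
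\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Let $\Gamma_t^\epsilon$ be the image of the measure $\vartheta(z_j)1_{\rm good}\,\mathbf P$ on the space of $\Gamma_t$. Up to $o(1)$ in total variation, $\omega$ is i.i.d.\ and independent of $\xi$. By Lemma \ref{lem:LLN}, the restriction on $x$ is immaterial. So Lemma \ref{lem:good} gives $\|\Gamma_t^\epsilon-\Gamma_t\|_{\rm TV}\to0$.

In the integral to be estimated, the factor $|\psi_j^t(m)|^2$ cancels. Use Lemma \ref{lem:effect} to express the integrand through $\omega^0$, which does not depend on $n$. Write $s=s(z_j^0)$. By (G4), this differs from $s(z_j)$ by $o(1/D)$. At most $(|I|+2\epsilon)/s$ values of $n$ satisfy $u_j^0(m)+ns\in I+o(1)$. There are none unless $-u_j^0(m)/D$ lies within $o(1)$ of $[s,2s]$.

Average over $n$. Then use the density bound in (G1) to replace $\omega^0$ by an i.i.d.\ sequence independent of $\xi$. Now sum over $x$, using $\sum_x|\psi^0_j(x)|^2\le1$, and average over $\xi$, using Lemma \ref{lem:s}. Up to $o(1)$, the result is at most
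\[
\frac{|I|+2\epsilon}{|M|}\sum_{m\in M}\EE\,1_\Omega\frac1D\sum_jF\big(\alpha_{m+\cdot}(t),z_j\big)\,g\big(z_j,u_j(m)/D\big),
\]
where the system is now i.i.d.\ and
\[
g(z,u)=\Big(\int\chi\,d\pi_z\Big)^{-1}\int\frac{\chi(s)}{s}\,1_{[s,2s]}(-u)\,d\pi_z(s).
\]
The errors made along the way are $o(1)$ times $D^{-1}\#\{j:|u_j(m)|\le3D\}$, whose mean is bounded by Lemma \ref{lem:locallaw}. The function $g$ is continuous with compact support, and $\int g\,du=1$. The functions $F(\alpha,\cdot)$ form a compact subset of $C(\TT)$. So Lemma \ref{lem:locallaw} bounds the expression by $(|I|+2\epsilon)\iint F\,d\fn\,d\PP_t+o(1)$.
\end{proof}

\appendix

\section{Deleting an eigenvalue}\label{app:del}

Suppose $\ME$ has pure point spectrum, with set of eigenvalues $\mathcal X$. The vectors $\phi_n=(\psi_z(n))_{z\in\mathcal X}$ form an orthonormal basis of $\ell^2(\mathcal X)$. Define $\phi_n^*$ in the same way, and let $Z$ be multiplication by $z$. Let $\Pi_m$ be the projection onto $H_m=\overline{\operatorname{span}}\{\phi_n:n<m\}$. By \eqref{CD},
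\begin{equation}\label{flag}
H_{n+1}=H_n\oplus\mathbb C\phi_n=ZH_n\oplus\mathbb C\phi_n^*.
\end{equation}
Inner products are linear in the second argument, so $\bar\alpha_n=\langle\phi_n^*,Z\phi_n\rangle$.

\begin{lemma}\label{lem:del}
Let $\zeta\in\mathcal X$ and $p=p_\zeta$. The CMV matrix of $\alpha^\zeta$ has pure point spectrum with eigenvalues $\mathcal X\setminus\{\zeta\}$. Its spaces $H_m$ are the restrictions of the original ones, and $\rho_n^\zeta\ge\rho_n\rho_{n+1}/3$. The sequence
\[
\vec\chi(n)=\vec\psi_\zeta(n)\big/\sqrt{(1-p(n))(1-p(n+1))}
\]
is a solution for $\alpha^\zeta$ at $\zeta$. The element of $H_{n+1}$ that restricts to the new $\phi_n$ takes the value $\chi(n)$ at $\zeta$.

For a measure with $N$ atoms the same formulas hold when $n\le N-3$, and the $\alpha_n^\zeta$ are the coefficients of the measure with the atom $\zeta$ removed.
\end{lemma}

\begin{proof}
Since $p(m)<1$, the form $\langle x,y\rangle'=\langle x,y\rangle-\overline{x(\zeta)}y(\zeta)$ is an equivalent inner product on each $H_m$, and $Z$ preserves it. Put $c_n^2=(1-p(n))/(1-p(n+1))$ and
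\[
\phi_n'=c_n\Big(\phi_n+\frac{\psi_\zeta(n)}{1-p(n)}\Pi_n\delta_\zeta\Big),\qquad\phi_n^{*\prime}=c_n\Big(\phi_n^*+\frac{\psi^*_\zeta(n)}{1-p(n)}Z\Pi_nZ^*\delta_\zeta\Big).
\]
For the new product, these are unit vectors in $H_{n+1}$ orthogonal to $H_n$ and to $ZH_n$, respectively. Their values at $\zeta$ form $\vec\chi(n)$.

Let $\rho_n'=\rho_nc_n/c_{n+1}$. The vector $Z\phi'_n-\rho'_n\phi'_{n+1}$ lies in $H_{n+1}$ and is orthogonal to $ZH_n$. So it equals $\bar\alpha'_n\phi_n^{*\prime}$, where $\bar\alpha_n'=\langle\phi_n^{*\prime},Z\phi_n'\rangle'$. In the same way, $\phi_n^{*\prime}-\rho_n'\phi_{n+1}^{*\prime}=\alpha_n'Z\phi_n'$. This is the Szeg\H o recursion. It implies $\phi'_{n+1}+\bar\alpha_n'\phi_{n+1}^{*\prime}\in ZH_{n+1}$. Pair this vector with $\phi_{n+1}^*$ and use $\Pi_{n+1}\phi_{n+1}^*=\rho_n\phi_n^*$. This gives $\alpha_n'=\alpha_n^\zeta$.

The restricted spaces have dense union and trivial intersection, so the restricted $\phi_n'$ form an orthonormal basis. Finally, $c_n\ge1$ and $c_{n+1}^2\le1+4\rho_{n+1}^{-2}$.
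\end{proof}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

We attach to $\alpha$ a measure $\eta_S$ whose coefficients are asymptotic to $\alpha$ up to a phase. We then compare $\eta_S$ with the gamma process.

\emph{Step 1: the measure $\eta_S$.} Write $p_z=p_z(0)$. By \eqref{Mecke}, $\sum_z(p_z(1-p_z))^s<\infty$ almost surely, for every $s>0$. Let $S$ be a sample of the determinantal process on $\mathcal X$ with kernel $\Pi_0$. It differs from $\{p_z\ge1/2\}$ by a finite set. So it almost surely takes a value of positive probability, and $\Pi_0-1_S$ is Hilbert--Schmidt.

The process avoids a finite set $B$ with probability $\det(1-1_B\Pi_01_B)\le1-\|1_B\Pi_01_B\|$. Letting $B\uparrow S^c$ shows that no nonzero vector in $H_0$ vanishes on $S$. Likewise, no nonzero vector in $H_0^\perp$ is supported on $S$. Hence $\|\Pi_0-1_S\|<1$, and restriction $H_0\to\ell^2(S)$ is an isomorphism.

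So the vectors in $H_n$ that vanish on $S$ form a space of dimension $n$. Let $e$ span it for $n=1$, normalized by $\max|e|=1$. Its support is infinite, since otherwise some $\delta_z$ would lie in some $H_n$. Hence the space is $\mathcal P_ne$, where $\mathcal P_n$ denotes the polynomials of degree less than $n$. Put $\eta_S=\sum_z|e(z)|^2\delta_z$.

\emph{Step 2: asymptotics.} Let $G_n=\ell^2(S)\oplus\mathcal P_ne$. We have $H_n\cap G_n^\perp=0$ and $\|(1-\Pi_n)1_S\|^2\le\sum_{z\in S}(1-p_z(n))\to0$. So the projections onto $H_n$ and $G_n$ differ by $o(1)$ in norm. In particular, $e$ has no zeros outside $S$.

Let $\varphi_n$ be the orthonormal polynomials of $\eta_S$. By \eqref{flag}, $\phi_n$ and $\phi_n^*$ are within $o(1)$ of unimodular multiples of $\varphi_ne$ and $\varphi_n^*e$. The multiples can be taken independent of $n$, because $\langle\phi_n,Z^ne\rangle/\langle\phi_0,e\rangle$ and $\langle\phi_n^*,e\rangle/\langle\phi_0^*,e\rangle$ both equal $\rho_0\cdots\rho_{n-1}$. Therefore
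\begin{equation}\label{asym}
\alpha_n-\beta\,\alpha_n(\eta_S)\to0\quad(n\to\infty)\qquad\text{for some }|\beta|=1.
\end{equation}

\emph{Step 3: the conditional intensity.} For $z\in S$, let $x_z\in H_0$ restrict to $\delta_z$ on $S$. Then $(Z-z)x_z=c_ze$, with $|c_z|\le2\|x_z-\delta_z\|\le C(1-p_z)^{1/2}$ for a random constant $C$. Put
\[
B(\zeta)=\sum_{z\in S}\frac{|c_z|^2}{|\zeta-z|^2}.
\]
Since $\fn$ is H\"older, $B^s\in L^1(\fn)$ for small $s>0$.

Let $\zeta\in\mathcal X\setminus S$ and $u=\log(p_\zeta/(1-p_\zeta))$. By Lemma \ref{lem:del}, deleting $\zeta$ restricts $e$ and the $x_z$. Conditioning a determinantal process to avoid $\zeta$ also restricts its subspace \cite[Sec.~6]{Lyons}. So the probability of $S$ for $\alpha$ is $(1+\exp u)^{-1}$ times its probability for $\alpha^\zeta$.

For the moment, normalize $e$ by its maximum off $\zeta$. The solution $\vec\chi$ of Lemma \ref{lem:del} satisfies $\sum_{n<0}|\chi(n)|^2=\exp u$, so it is determined up to a phase by $(\alpha^\zeta,\zeta,u)$. Expanding $e$ in the $\phi_n'$ gives
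\[
|e(\zeta)|^2=\frac{\exp u}{b(\alpha^\zeta,S,\zeta)}
\]
for a positive function $b$. Moreover $b\le B(\zeta)$, because
\[
\exp u=\sup_{x\in H_0}\frac{|x(\zeta)|^2}{\langle x,x\rangle'}\le\sum_{z\in S}|x_z(\zeta)|^2=B(\zeta)|e(\zeta)|^2.
\]
By \eqref{Mecke}, $|e|$ almost surely has a unique maximum point $z_0$. The law of $z_0$ is absolutely continuous with respect to $\fn$.

Let $\mathcal Y$ be the set of points $(\zeta,y)=(\zeta,-2\log|e(\zeta)|)$, $\zeta\notin S\cup\{z_0\}$, in $\TT\times(0,\infty)$. Deleting one of them leaves $z_0$ and $B$ unchanged. Thus \eqref{Mecke}, with $y=\log b-u$, gives
\[
\EE\sum_{(\zeta,y)\in\mathcal Y}G\big(z_0,B,\mathcal Y\setminus\{(\zeta,y)\},\zeta,y\big)=\EE\int_\TT\int_0^\infty\frac{G(z_0,B,\mathcal Y,\zeta,y)}{1+b\exp(-y)}\,dy\,d\fn(\zeta).
\]

\emph{Step 4: absolute continuity.} Condition on $(z_0,B)$. Let $\mathfrak m=\fn\otimes dy$ on $\TT\times(0,R]$, and let $J_n$ be the Janossy measures of $\mathcal Y$ on this set. The last identity gives
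\[
J_n\otimes\frac{\mathfrak m}{1+B\exp(-y)}\le J_{n+1}\le J_n\otimes\mathfrak m.
\]
The upper bound gives $J_n\le J_0\mathfrak m^{\otimes n}$. The lower bound gives $J_0\le\exp\big(-\int(1+B\exp(-y))^{-1}d\mathfrak m\big)$. So the density of $\mathcal Y$ relative to the Poisson process with intensity $\mathfrak m$ is at most $\exp\int\log(1+B)\,d\fn$. This is finite and does not depend on $R$.

Two Poisson processes have equivalent laws if their intensities are equivalent and differ by a finite measure. This applies to $\fn\otimes dy$ and to the intensity of the gamma process below its largest atom. Hence the law of $\eta_S$, modulo constant factors, is absolutely continuous with respect to that of $\eta_\fn$.

\emph{Step 5: a zero--one law.} Let $F$ be a monomial in $\alpha_0,\bar\alpha_0,\dots,\alpha_d,\bar\alpha_d$, with $F(\beta\alpha)=\beta^qF(\alpha)$ for $|\beta|=1$. Consider the averages of $F$ in Definition \ref{def:GGE}. For any atom, $p_i(m)\to1$ as $m\to\infty$. So by \eqref{Heine}, changing finitely many weights changes $\alpha_n$ by $o(1)$.

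We can write $\eta_\fn=\sum_ig(E_1+\dots+E_i)\delta_{z_i}$, with a fixed function $g$ and i.i.d.\ pairs $(E_i,z_i)$. A finite permutation of the pairs changes only finitely many weights. By the Hewitt--Savage law, the averages either diverge almost surely or converge almost surely to a constant $c_F$. By Birkhoff's theorem for $\QQ$, \eqref{asym} and Step 4, they converge. Moreover, the Birkhoff limit under $\QQ$ is $\beta^qc_F$.

It remains to show that $c_F=0$ when $q\ne0$. Let $z$ have law $\fn/\fn(\TT)$ and let $w$ be exponentially distributed, both independent of $\eta_\fn$. The laws of $\eta_\fn+w\delta_z$ and of $|\cdot-z|^2\eta_\fn$ are absolutely continuous with respect to that of $\eta_\fn$. For the second, this uses $\log|\cdot-z|\in L^1(\fn)$. By \eqref{Heine},
\[
\alpha_{n+1}(\eta_\fn+w\delta_z)+\bar z\,\alpha_n(|\cdot-z|^2\eta_\fn)\to0.
\]
So $c_F=(-\bar z)^qc_F$ for $\fn$-a.e.\ $z$, which forces $c_F=0$.

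The Birkhoff averages of every monomial therefore converge $\QQ$-almost surely to $c_F$. Hence $\QQ$ is ergodic, is invariant under $\alpha\mapsto e^{i\phi}\alpha$, and equals $\QQ_\fn$. \qed

\end{document}
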